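# A Randomized Proximal Newton-Type Method without Upper Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f+\varphi$ over $\mathbb R^n$, where both functions are convex and $f$ is twice continuously differentiable. Global linear rates for Newton-type methods usually require the Hessian to bound the linearization error of $f$ from both sides. We show that the bound from below suffices, provided that the Hessian is evaluated at suitable random points. If this bound holds with a constant $\kappa$, our method reaches accuracy $\varepsilon$ with $O(\kappa^5\sqrt n\log(1/\varepsilon))$ proximal subproblems and logarithmically many Hessians per digit. No line search or Lipschitz constant of $\nabla f$ is used. A continuity constant of the Hessian enters only through its logarithm, and it can be dropped at the price of a worse dependence on $\kappa$. Every convex polynomial of degree $d$ is covered, with $\kappa=4d^2$. We also prove that deterministic second-order methods need $\Omega(n)$ evaluations on this class, and that no randomized method can bring the exponent of $n$ below $1/3$.

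## 1 Introduction

The subject of this paper is the composite problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+\varphi(x),\tag{1}$$
where typically $f(x)=\psi(Ax-b)$. We write
$$D(u,x):=f(u)-f(x)-\nabla f(x)^\top(u-x)$$
for the linearization error of $f$ and work under the following hypotheses.

**Assumption 1.**

(a) $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable, and $\varphi$ is proper, lower semicontinuous and convex.

(b) For a known $\kappa\ge2$,
$$h^\top\nabla^2f(x)h\le\kappa\,D(x+h,x)\qquad\text{for all }x,h\in\mathbb R^n.\tag{2}$$

(c) We know $x^0\in\operatorname{dom}\varphi$ and $\rho_0,\Delta_0>0$ with the following properties. $F$ has a minimizer $x^*$ with $\|x^*-x^0\|\le\rho_0$, the value $F^*:=F(x^*)$ satisfies $F(x^0)-F^*\le\Delta_0$, and $D(u,x^0)\le\Delta_0$ whenever $\|u-x^0\|\le\rho_0$.

Condition (2) says that a damped second-order model lies *below* $f$. No quadratic model is required to lie above $f$. The Hessian may be singular or unbounded, and $F$ need not be coercive. If $\psi$ satisfies (2), then so does $\psi(A\,\cdot-b)$, with the same $\kappa$ for every $A$. Part (c) is the kind of input that a cutting-plane method needs, and it affects our bounds only through $\log(\Delta_0/\varepsilon)$.

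### 1.1 Related Work

Proximal Newton-type methods repeatedly solve subproblems of the form
$$\min_u\ g^\top(u-y)+\tfrac12(u-y)^\top G(u-y)+\varphi(u),\tag{3}$$
where $G\succ0$ carries second-order information. Our starting point is the paper of vom Dahl and Kanzow [21]. They prove that such a method converges globally, even for nonconvex $f$, without a line search and without global Lipschitz continuity of $\nabla f$. Their global result comes with no rate, and their local rate needs a Hölderian error bound. More recent rates rest on error bounds [13] or on the Kurdyka–Łojasiewicz property [20]. We ask what global efficiency remains possible once the Lipschitz constant is gone.

The usual global theories assume some upper bound on $f$. Regularized Newton methods use Hölder constants of higher derivatives [8]. Karimireddy, Stich and Jaggi [12] and Gower et al. [10] obtain affine-invariant linear rates from (2) *together with* the reverse inequality $D(x+h,x)\le L\,h^\top\nabla^2f(x)h$. The latter already fails for $f(x)=x^4$ at the origin. Nesterov's linear rate for convex quartics [16] depends on a condition number of the quartic part.

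If no such constants are allowed, the best general tool known to us is the cutting-plane method, which needs about $n$ gradients per digit [19]. The recent polynomial-time algorithm for convex polynomial programming [17] likewise uses the ellipsoid method. Gradients alone cannot give a sublinear dependence on $n$, even for quadratics and randomized methods [6]. Faster methods exist for explicit structures. For $\ell_p$-regression with $p\ge2$, Jambulapati, Liu and Sidford [11] need only $\widetilde O_p(n^{(p-2)/(3p-2)})$ linear solves. This is better than our bound for that problem, but it relies on Lewis weights computed from the rows of $A$.

Several of our ingredients are known. Combining an ellipsoidal rounding with an accelerated gradient method is due to Nesterov [15], and fast roundings of explicitly given polytopes appear in [7]. Lemmas 1 and 2 are quantitative forms of the quasi-symmetry and engulfing properties from Monge–Ampère theory [9]. Our lower bounds use a chain function as in [3]. The exponent $1/3$ also occurs in Nemirovski's lower bound for parallel nonsmooth optimization [14]. A convexified random polynomial, observed through orthogonal increments, is used in [22] for a randomized lower bound in sufficiently large dimension.

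### 1.2 Our Contributions

We build the matrix $G$ in (3) from Hessians at *proximal points of Gaussian vectors*. The key fact, Lemma 7, is that logarithmically many such Hessians improve the metric in all directions at once. This leads to the following results.

- With $O(\kappa^5\sqrt n\log(\Delta_0/\varepsilon))$ subproblems, the method finds an $\varepsilon$-minimizer with high probability (Theorem 9). A Hölder constant of the Hessian affects only the number of gradients, and only logarithmically.
- For convex polynomials of degree $d$ and arbitrary $\varphi$, the cost per digit is $\widetilde O(d^{10}\sqrt n)$, whatever the coefficients are (Corollary 10).
- Assumption 1 alone gives a cost of $\widetilde O_\kappa(\sqrt n)$ per digit, with no modulus of continuity for the Hessian (Theorem 13).
- Deterministic second-order methods need about $n/2$ evaluations, already on quartics (Theorem 14). Randomized methods need $\Omega((n/\log n)^{1/3})$ evaluations on a class for which our bound is $\widetilde O(\sqrt n)$ (Theorem 16).

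Thus randomization yields a polynomial speedup over every deterministic second-order method. We count evaluations and exactly solved subproblems in real arithmetic.

### 1.3 Notation

The Euclidean norm is $\|\cdot\|$, and $\|h\|_P^2:=h^\top Ph$ for $P\succeq0$. The *sections* of $f$ are the closed convex sets
$$\Omega(x,\theta):=\{u\mid D(u,x)\le\theta\}.$$
Constants in $O(\cdot)$ are absolute, those in $O_\kappa(\cdot)$ depend only on $\kappa$, and a tilde hides logarithmic factors.

## 2 Preliminaries

We begin with the consequences of (2) along a line.

**Lemma 1.** For all $x,u,h\in\mathbb R^n$ and $t\ge1$,
$$D(x,u)\le(\kappa-1)D(u,x),\qquad D(x+th,x)\le t^\kappa D(x+h,x).$$
In particular, $(\nabla f(u)-\nabla f(x))^\top(u-x)\le\kappa D(u,x)$.

*Proof.* Let $g(t):=D(x+th,x)$ and $w(t):=tg'(t)-g(t)=D(x,x+th)$. Applying (2) at $x+th$ in the direction $-th$ gives $tw'(t)=t^2g''(t)\le\kappa w(t)$. Hence $w(t)\ge t^\kappa w(1)$ on $(0,1]$. Since $(g(t)/t)'=w(t)/t^2$ and $g'(0)=0$,
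$$g(1)=\int_0^1\frac{w(t)}{t^2}\,dt\ge\frac{w(1)}{\kappa-1}.$$
This is the first inequality, and adding $D(u,x)$ to it gives the last one. The last one, applied with $u=x+th$, reads $tg'(t)\le\kappa g(t)$. Integration gives the second. ∎

The next result shows that a Hessian taken anywhere in a section defines a possibly degenerate ellipsoid containing the whole section.

**Lemma 2.** For $u,y\in\Omega(x,\theta)$, it holds that

(a) $\|u-x\|^2_{\nabla^2f(y)}\le9\kappa^3\theta$,

(b) $|(\nabla f(y)-\nabla f(x))^\top(u-x)|\le3\kappa^2\theta$,

(c) $D(u,y)\le4\kappa^2\theta$.

*Proof.* Let $B$ be the maximum of $\|u-x\|_{\nabla^2f(y')}$ over $y'\in[x,y]$. For each such $y'$, we integrate the Hessian along $[x,y']$ and use the Cauchy–Schwarz inequality and Lemma 1:
$$|(\nabla f(y')-\nabla f(x))^\top(u-x)|\le B\big[(\nabla f(y')-\nabla f(x))^\top(y'-x)\big]^{1/2}\le B\sqrt{\kappa\theta}.$$
Consequently,
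$$D(u,y')=D(u,x)+D(x,y')-(\nabla f(y')-\nabla f(x))^\top(u-x)\le\kappa\theta+B\sqrt{\kappa\theta}.$$
At a maximizing $y'$, split $u-x=(u-y')-(x-y')$ and apply (2). Since $\kappa\ge2$,
$$B^2\le2\kappa D(u,y')+2\kappa D(x,y')\le2\kappa^3\theta+2B\sqrt{\kappa^3\theta}.$$
Thus $B\le3\sqrt{\kappa^3\theta}$, which proves (a). The first two displays with $y'=y$ now give (b) and (c). ∎

To obtain a polynomial dependence on $\kappa$, we use an affine-invariant Hölder condition.

**Assumption 2.** There are known $M\ge1$ and $\nu\in(0,1]$ such that
$$\big|u^\top\big(\nabla^2f(x+th)-\nabla^2f(x)\big)u\big|\le Mt^\nu\big(D(x+h,x)+D(x+u,x)\big)$$
whenever $t\in[0,\frac12]$ and $D(x+h,x)+D(x+u,x)\le16\kappa^2\Delta_0$.

Both (2) and Assumption 2 are preserved by affine substitutions. They are also preserved by sums, with the largest $\kappa$ and $M$ and the smallest $\nu$ among the summands. The following examples can therefore be combined freely.

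**Lemma 3.** Condition (2) and Assumption 2 hold for

(a) convex polynomials of degree at most $d$, with $\kappa=4d^2$, $\nu=1$ and $M=64d^6$;

(b) the function $|x|^p$ on $\mathbb R$ with real $p>2$, with $\kappa=8p$, $\nu=\min\{1,p-2\}$ and $\log M=O(p)$.

*Proof.* (a) Inequality (2) with $\kappa=4d^2$ is [2, Lemma 5], as restated in [17, Lemma 2.1]. Let $E:=D(x+h,x)+D(x+u,x)$. By convexity, the polynomial $(t,s)\mapsto D(x+th+su,x)$ takes values in $[0,E]$ on $[0,\frac12]^2$. Three applications of Markov's polynomial inequality bound its derivative $\partial_t\partial_s^2$ by $(4d^2)^3E$ on this square. Now integrate in $t$ at $s=0$.

(b) By [1, Lemma B.1], $D(x+h,x)\ge\frac p8|x|^{p-2}h^2+2^{-p-1}|h|^p$. This gives (2). It also gives Assumption 2, because
$$\big||x+th|^{p-2}-|x|^{p-2}\big|u^2\le p\,t^\nu(|x|+|h|)^{p-2}u^2\le p\,2^pt^\nu\big(|x|^{p-2}u^2+|h|^p+|u|^p\big).\qquad∎$$

Finally, we recall the matrix Hoeffding inequality [18, Theorem 1.3]. For independent copies $Q_1,\dots,Q_m$ of a random $n\times n$ matrix $Q$ with $0\preceq Q\preceq I$, it yields
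$$\mathbb P\Big(\tfrac1m\textstyle\sum_iQ_i\preceq\mathbb EQ+\tfrac1{16}I\Big)\ge1-ne^{-m/2048}.\tag{4}$$

## 3 The Algorithm and its Basic Properties

The method maintains a metric in which the gradient varies little on the current section.

**Definition 4.** A matrix $P\succ0$ is *admissible at* $(x,\theta)$ if $\|\nabla f(y)-\nabla f(x)\|_{P^{-1}}\le\theta$ for all $y\in\Omega(x,\theta)$.

All auxiliary problems have the form
$$\min_u\Psi(u):=s(u)+\chi(u),\qquad s(u):=f(u)+\tfrac\mu2\|u-c\|_P^2,\tag{5}$$
where $\chi$ is either $\varphi$ or an affine function. We solve them by the standard accelerated proximal gradient scheme [4, Chapter 10] in the metric $P$. Its steps are subproblems of type (3).

> **Algorithm 1: $\mathrm{ACC}(x,P,\theta;\mu,c,\chi;\tau)$**
>
> 1. Set $L:=72\kappa\theta$, $q:=\sqrt{\mu/L}$ and $u:=v:=x$.
> 2. Repeat $\lceil\tau/q\rceil$ times:
>    - $y:=(u+qv)/(1+q)$;
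>    - $u^+:=\operatorname{argmin}_w\ \nabla s(y)^\top(w-y)+\frac L2\|w-y\|_P^2+\chi(w)$;
>    - $v^+:=u+(u^+-u)/q$, and then $(u,v):=(u^+,v^+)$.
> 3. Return $u$.

Given an accuracy $\varepsilon\in(0,\Delta_0)$ and a failure probability $\beta\in(0,1)$, we fix
$$\sigma:=128\kappa^2,\qquad R:=6\sigma\sqrt{\kappa^3n},\qquad J:=\lceil\log_2(\Delta_0/\varepsilon)\rceil,\qquad K:=\lceil\log_2(64\kappa^2)\rceil,$$
$$m:=\lceil2048\log(nJK/\beta)\rceil,\qquad\bar\tau:=\tfrac3\nu\log(64M\sigma^2n).$$

> **Algorithm 2: Proximal Newton-type method with a sampled metric**
>
> Set $P_0:=\rho_0^{-2}I$. For $k=0,\dots,J-1$:
>
> 1. Set $\Delta_k:=2^{-k}\Delta_0$, $\theta_k:=16\kappa^2\Delta_k$, $\lambda_k:=\theta_k/(4\sigma^2n)$ and $P:=144\kappa^4P_k$. Let $\chi_k(u):=-f(x^k)-\nabla f(x^k)^\top(u-x^k)$.
> 2. Perform the following *round* $K$ times.
>    - Draw $z_1,\dots,z_m$ independently from $N(0,I)$ conditioned on $\|z\|^2\le2n$.
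>    - Compute $u_i:=\mathrm{ACC}(x^k,P,\theta_k;\lambda_k,x^k+\sigma P^{-1/2}z_i,\chi_k;\bar\tau)$ for each $i$.
>    - Replace $P$ by $P^+:=\frac14\big(P+\frac1{m\lambda_k}\sum_i\nabla^2f(u_i)\big)$.
> 3. Set $P_{k+1}:=P$ and $x^{k+1}:=\mathrm{ACC}(x^k,P,\theta_k;\Delta_k/(2R^2),x^k,\varphi;3)$.

Each matrix $P$ is a positive combination of sampled Hessians and the identity. Step 2 does not involve $\varphi$, so a round needs only one matrix factorization.

We first relate admissibility to local smoothness.

**Lemma 5.** (a) Let $P$ be admissible at $(x,\theta)$, and let $y$ have $P$-distance at most $\frac14$ from $\Omega(x,\theta/2)$. Then $D(y+h,y)\le\theta/2$ whenever $\|h\|_P\le\frac14$, and $\nabla^2f(y)\preceq8\kappa\theta P$.

(b) If $D(x+h,x)\le\theta$ whenever $\|h\|_P\le\frac14$, then $144\kappa^4P$ is admissible at $(x,\theta)$.

*Proof.* (a) On $\Omega(x,\theta)$, the function $D(\cdot,x)$ is $\theta$-Lipschitz with respect to $\|\cdot\|_P$. A segment of length at most $\frac12$ that starts in $\Omega(x,\theta/2)$ therefore cannot leave $\Omega(x,\theta)$. Hence $y,y+h\in\Omega(x,\theta)$, and
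$$D(y+h,y)\le(\nabla f(y+h)-\nabla f(y))^\top h\le2\theta\|h\|_P\le\theta/2.$$
The Hessian bound follows from (2) with $\|h\|_P=\frac14$.

(b) Lemma 2(b) gives $\|\nabla f(y)-\nabla f(x)\|_{P^{-1}}\le12\kappa^2\theta$ on $\Omega(x,\theta)$. ∎

Smoothness is available only near a section, so we have to check that Algorithm 1 stays there.

**Lemma 6.** Let $P$ be admissible at $(x,\theta)$ and let $0<\mu\le\theta$. Put $\Psi^*:=\min\Psi$ and $E_0:=2(\Psi(x)-\Psi^*)$. Suppose that $E_0\le\theta/2$ and $\{\Psi\le\Psi^*+E_0\}\subseteq\Omega(x,\theta/2)$. Then the output $u$ of Algorithm 1 lies in $\Omega(x,\theta/2)$ and satisfies $\Psi(u)-\Psi^*\le e^{-\tau}E_0$.

*Proof.* All norms in this proof are $P$-norms. Let $u^*$ minimize $\Psi$, and set
$$E:=\Psi(u)-\Psi^*+\tfrac\mu2\|v-u^*\|^2.$$
Initially $E\le E_0$ by strong convexity. It suffices to show that a step starting with $E\le E_0$ ends with $E^+\le(1-q)E$.

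The point $u^+$ minimizes the $L$-strongly convex model
$$\widehat\Psi(w):=s(y)+\nabla s(y)^\top(w-y)+\tfrac L2\|w-y\|^2+\chi(w).$$
Since $s$ is $\mu$-strongly convex, every $w$ satisfies
$$\widehat\Psi(u^+)+\tfrac L2\|w-u^+\|^2\le\widehat\Psi(w)\le\Psi(w)+\tfrac{L-\mu}2\|w-y\|^2.\tag{6}$$

Let $\rho:=\sqrt{\theta/L}\le\frac1{12}$. Both $u$ and $v$ are within distance $\sqrt{\theta/\mu}$ of $u^*$, so $\|y-u\|\le2\rho$. Since $u\in\Omega(x,\theta/2)$, Lemma 5(a) shows that $\nabla^2s\preceq LP$ on the ball of radius $3\rho$ around $u$. Thus $\Psi\le\widehat\Psi$ on this ball.

Suppose that $u^+$ lies outside the ball, and let $w\in[u,u^+]$ have distance $3\rho$ from $u$. Then $w$ minimizes $\widehat\Psi$ on $[u,w]$. Strong convexity and (6) give
$$\Psi(w)\le\widehat\Psi(w)\le\widehat\Psi(u)-\tfrac92\theta\le\Psi(u)+2\theta-\tfrac92\theta<\Psi^*,$$
which is impossible. Hence $\Psi(u^+)\le\widehat\Psi(u^+)$.

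Now take $w:=(1-q)u+qu^*$ in (6). We have
$$w-u^+=q(u^*-v^+),\qquad w-y=\tfrac q{1+q}\big(q(u^*-u)+(u^*-v)\big).$$
Using $\mu=q^2L$, convexity of $\|\cdot\|^2$ and strong convexity of $\Psi$, we obtain
$$\tfrac{L-\mu}2\|w-y\|^2\le\tfrac\mu2(1-q)\big(q\|u-u^*\|^2+\|v-u^*\|^2\big),$$
$$\Psi(w)\le(1-q)\Psi(u)+q\Psi^*-\tfrac\mu2q(1-q)\|u-u^*\|^2.$$
Inserting both estimates into (6) yields $E^+\le(1-q)E$. ∎

## 4 Global Convergence Results

The following lemma is the central step. A round divides the old metric by four, and the sampled Hessians restore admissibility while adding only a controlled amount to the radius of the section.

**Lemma 7.** Consider one round, and write $x=x^k$, $\theta=\theta_k$ and $\lambda=\lambda_k$. Suppose that $P$ is admissible at $(x,\theta)$. Then

(a) $\|u-x\|_{P^+}^2\le\frac14\big(\|u-x\|_P^2+R^2\big)$ for all $u\in\Omega(x,\theta)$;

(b) $P^+$ is admissible at $(x,\theta)$ with probability at least $1-ne^{-m/2048}$.

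*Proof.* By an affine change of variables, we may assume $P=I$ and $x=0$. For $z\in\mathbb R^n$, let $X(z)$ be the minimizer of
$$\Psi_z(u):=D(u,0)+\tfrac\lambda2\|u-\sigma z\|^2.$$
Comparison with $u=0$ gives
$$D(X(z),0)\le\Psi_z(0)=\frac{\theta\|z\|^2}{8n}.\tag{7}$$
If $\|z\|^2\le2n$, then $\Psi_z(0)\le\theta/4$. Since also $\Psi_z\ge D(\cdot,0)\ge0$, Lemma 6 applies to every call in the round. Hence $u_i$ and $X(z_i)$ lie in $\Omega(0,\theta/2)$. Statement (a) follows from Lemma 2(a), because $9\kappa^3\theta/\lambda=R^2$.

*Exact proximal points.* The optimality condition for $X=X(z)$ is
$$X+\lambda^{-1}(\nabla f(X)-\nabla f(0))=\sigma z.$$
Therefore $X(\cdot)$ is continuously differentiable with Jacobian $\sigma Q(z)$, where
$$Q(z):=\big(I+\lambda^{-1}\nabla^2f(X(z))\big)^{-1},\qquad0\preceq Q(z)\preceq I.$$
Let $a=\nabla f(y)-\nabla f(0)$ with $y\in\Omega(0,\theta)$, so that $\|a\|\le\theta$. By (7) and Lemma 2(b),
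$$|a^\top X(z)|\le3\kappa^2\theta\max\{1,\|z\|^2/(8n)\}.$$
For an unconditioned standard Gaussian $z$, we have $\mathbb E\|z\|^4\le3n^2$, and thus $\mathbb E(a^\top X)^2\le(4\kappa^2\theta)^2$. Gaussian integration by parts and the Cauchy–Schwarz inequality now give
$$\sigma\,a^\top(\mathbb EQ)a=\mathbb E\big[(a^\top X)(a^\top z)\big]\le4\kappa^2\theta^2.$$
Hence $a^\top(\mathbb EQ)a\le\theta^2/32$.

The event $\|z\|^2\le2n$ has probability at least $\frac12$. Since $Q\succeq0$, the conditional mean of $Q$ is at most $2\,\mathbb EQ$. By (4), with probability at least $1-ne^{-m/2048}$,
$$\frac1m\sum_{i=1}^ma^\top Q(z_i)a\le\frac{\theta^2}{16}+\frac{\theta^2}{16}=\frac{\theta^2}8\tag{8}$$
holds for all such $a$ simultaneously.

*Computed proximal points.* Write $u_i=X(z_i)+th$ with $t\ge0$ and $\|h\|=\frac14$, and set $Z:=64M\sigma^2n$. Lemma 6 and strong convexity give
$$t^2=16\|u_i-X(z_i)\|^2\le16e^{-\bar\tau}\theta/\lambda\le Z^{1-3/\nu}\le Z^{-2/\nu}.$$
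In particular, $t\le\frac12$. We apply Assumption 2 at $X(z_i)$ with all vectors $u$ of norm $\frac14$. By Lemma 5(a), the two linearization errors sum to at most $\theta$. Therefore
$$\|\nabla^2f(u_i)-\nabla^2f(X(z_i))\|\le16M\theta/Z=\lambda.$$
This implies $(I+\lambda^{-1}\nabla^2f(u_i))^{-1}\preceq2Q(z_i)$. By convexity of the matrix inverse and (8),
$$a^\top(P^+)^{-1}a\le\frac4m\sum_{i=1}^ma^\top\big(I+\lambda^{-1}\nabla^2f(u_i)\big)^{-1}a\le\theta^2.$$
This proves (b). ∎

We next show that one call of Algorithm 1 in a good metric halves the bound on the optimality gap.

**Lemma 8.** Let $F(x)-F^*\le\Delta$ and $\theta=16\kappa^2\Delta$. Then $D(x^*,x)\le\kappa\Delta$. Suppose further that $P$ is admissible at $(x,\theta)$ and that $\|x-x^*\|_P\le r$ for some $r\ge1$. Then
$$x^+:=\mathrm{ACC}(x,P,\theta;\Delta/(2r^2),x,\varphi;3)$$
is computed with $O(\kappa^{3/2}r)$ subproblems and satisfies
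$$F(x^+)-F^*\le\Delta/2,\qquad\|x^+-x^*\|_P\le3r,\qquad x^+\in\Omega(x,\theta/2).$$

*Proof.* Since $-\nabla f(x^*)\in\partial\varphi(x^*)$, we have $D(u,x^*)\le F(u)-F^*$ for every $u$. Together with Lemma 1, this gives the first claim.

The auxiliary objective is $\Psi=F+\frac\Delta{4r^2}\|\cdot-x\|_P^2$. Hence $F^*\le\Psi^*\le F^*+\Delta/4$ and $E_0\le2\Delta$. If $\Psi(u)\le\Psi^*+E_0=2F(x)-\Psi^*$, then $F(u)\le F^*+2\Delta$. In that case $u,x\in\Omega(x^*,2\Delta)$, and Lemma 2(c) gives $D(u,x)\le\theta/2$.

Lemma 6 therefore applies. It yields $x^+\in\Omega(x,\theta/2)$ and
$$\Psi(x^+)\le\Psi^*+2e^{-3}\Delta\le F^*+\Delta/2.$$
This bounds $F(x^+)$ and shows that $\|x^+-x\|_P\le\sqrt2\,r$. The count follows from $q^{-2}=2304\kappa^3r^2$. ∎

Combining the two lemmas gives the main result.

**Theorem 9.** Suppose that Assumptions 1 and 2 hold. With probability at least $1-\beta$, Algorithm 2 satisfies
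$$F(x^k)-F^*\le2^{-k}\Delta_0\qquad(k=0,\dots,J),$$
and in particular $F(x^J)-F^*\le\varepsilon$. Each outer iteration uses

- $O(\kappa^5\sqrt n)$ subproblems (3), with one gradient each;
- $Km=O(\log\kappa\cdot\log(nJK/\beta))$ Hessians;
- $O(Km\,\kappa^{5/2}\sqrt n\,\nu^{-1}\log(\kappa Mn))$ further gradients and linear solves.

*Proof.* We prove by induction that
$$F(x^k)-F^*\le\Delta_k,\qquad\|x^k-x^*\|_{P_k}\le3R,\qquad D(x^k+h,x^k)\le\theta_k\ \text{ for }\|h\|_{P_k}\le\tfrac14.\tag{9}$$
For $k=0$, this follows from Assumption 1(c).

Suppose that (9) holds for $k$. By Lemma 5(b), the matrix $P$ of Step 1 is admissible at $(x^k,\theta_k)$, and $\|x^k-x^*\|_P\le36\kappa^2R$. By Lemma 7(b), each round preserves admissibility, except with conditional probability at most $\beta/(JK)$.

Assume that all $K$ rounds preserve it. Since $x^*\in\Omega(x^k,\theta_k)$ by Lemma 8, Lemma 7(a) gives
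$$\|x^k-x^*\|^2_{P_{k+1}}\le4^{-K}(36\kappa^2R)^2+R^2/3\le R^2.$$
Lemma 8 with $r=R$ yields the first two parts of (9) for $k+1$, as well as $x^{k+1}\in\Omega(x^k,\theta_k/2)$. The third part follows from Lemma 5(a) with $y=x^{k+1}$. A union bound over the $JK$ rounds completes the convergence proof.

For the counts, note that $R=O(\kappa^{7/2}\sqrt n)$ and that $q^{-2}=288\kappa\sigma^2n$ in Step 2. ∎

By Lemma 3(a), we obtain the following special case.

**Corollary 10.** Let $f$ be a convex polynomial of degree at most $d$, and let Assumptions 1(a) and 1(c) hold. With probability at least $1-\beta$, Algorithm 2 finds an $\varepsilon$-minimizer of $f+\varphi$ with $O(d^{10}\sqrt n\,J)$ subproblems, $\widetilde O(d^{10}\sqrt n\,J)$ gradients and $\widetilde O(J)$ Hessians.

**Remark 11.** A minimizer need not exist. Suppose that Assumption 1(c) holds with $F^*=\inf F$ and without the requirement on $x^*$. Add $\varepsilon\rho_0^{-2}\|\cdot-x^0\|^2$ to $\varphi$. The new problem has a minimizer within distance $2^J\rho_0$ of $x^0$. By Lemma 7(a), $J$ extra rounds in the first iteration compensate for this larger radius. If $K$ is replaced by $K+1$ in the definition of $m$, the same proof gives $F(x^J)\le\min\{F(u)\mid\|u-x^0\|\le\rho_0\}+2\varepsilon$.

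Assumption 2 was needed only because proximal points are computed inexactly. We now remove it by evaluating Hessians at Gaussian points directly. The dependence on $\kappa$ in the resulting bound is no longer polynomial.

**Lemma 12.** For each $\gamma\in(0,1)$, there are constants $b,w,C\ge1$, depending only on $\kappa$ and $\gamma$, with the following property. Let $g\ge0$ be a convex $C^2$ function that satisfies (2) and $g(0)=0$. Put $e(\Sigma):=\mathbb E\,g(\Sigma^{1/2}z)$ for $z\sim N(0,I)$, and suppose that $e(I)\le1$.

Given $\ell\ge1$, draw $N=\lceil C\ell\rceil$ independent standard Gaussian vectors $z_i$. Set $H_i:=\nabla^2g(z_i)$ if $g(z_i)\le b$, and $H_i:=0$ otherwise. Then, with probability at least $1-\exp(-\ell)$, the matrix $S:=I+wn\sum_iH_i$ satisfies $e(S^{-1})\le\gamma$.

*Proof.* By Jensen's inequality, $e$ is monotone in the semidefinite order. By Lemmas 1 and 2, $g$ and its first two derivatives grow at most polynomially, so we may integrate by parts. For $\bar H:=\mathbb E\nabla^2g(z)$, Lemma 1 gives
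$$\operatorname{tr}\bar H=\mathbb E\,z^\top\nabla g(z)\le\kappa.$$

The symmetric convex set $V:=\{z\mid g(z)\le8,\ g(-z)\le8\}$ has Gaussian measure at least $\frac34$. Borell's inequality [5] then gives $\mathbb P(z\notin tV)\le3^{-(t+1)/2}$ for $t\ge1$. Since $g\le8t^\kappa$ on $tV$, it follows that $\mathbb Eg(z)^2=O_\kappa(1)$.

We claim that, for $0\preceq\Gamma\preceq I$, $s\ge1$ and $y\in\mathbb R^n$,
$$s^2\operatorname{tr}(\Gamma\nabla^2g(y))\le9\kappa^3\big(g(y)+s^\kappa e(\Gamma)\big),\tag{10}$$
$$\operatorname{tr}(\Gamma\bar H)\ge(e(\Gamma)/2)^\kappa.\tag{11}$$
Inequality (10) is the expectation of Lemma 2(a) with $u=s\Gamma^{1/2}z$, combined with Lemma 1.

For (11), let $\zeta\sim N(0,\Gamma)$ and $\omega\sim N(0,I-\Gamma)$ be independent, and put $G(s):=\mathbb Eg(\omega+s\zeta)$. The difference $G(s)-G(0)$ is an expected linearization error of $g$. By Lemma 1 and convexity,
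$$G(s)-G(0)\le s^\kappa(G(1)-G(0))\le s^\kappa G'(1)=s^\kappa\operatorname{tr}(\Gamma\bar H).$$
Moreover, $G(s)\ge s\,e(\Gamma)$ and $G(0)\le1$. If $e(\Gamma)>0$, the choice $s=2/e(\Gamma)$ proves (11). Otherwise (11) is trivial.

Now set $\alpha:=\frac14(\gamma/2)^\kappa$, $w:=1/\alpha$, and
$$\Sigma_i:=\Big(I+wn\sum_{j<i}H_j\Big)^{-1},\qquad\Gamma_i:=\Sigma_i-\Sigma_{i+1}\succeq0.$$
Suppose that $e(\Sigma_i)>\gamma$, and condition on the earlier samples. The variable $\operatorname{tr}(\Sigma_i\nabla^2g(z_i))$ has mean at least $4\alpha$ by (11), and second moment $O_\kappa(1)$ by (10). By the Paley–Zygmund inequality, it is at least $2\alpha$ with probability at least $2p$, for some $p=p(\kappa,\gamma)>0$.

Take $b:=1/p$, so that $\mathbb P(g(z_i)>b)\le p$. Then $\operatorname{tr}(\Sigma_iH_i)\ge2\alpha$ with conditional probability at least $p$. We call such an index $i$ a success.

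Since $wnH_i\preceq\Sigma_{i+1}^{-1}$, we always have $\operatorname{tr}(\Sigma_{i+1}H_i)\le\alpha$. A success therefore satisfies $\operatorname{tr}(\Gamma_iH_i)\ge\alpha$. Inequality (10) with $s^2=18\kappa^3b/\alpha$ gives $e(\Gamma_i)\ge bs^{-\kappa}$. Then (11) gives $\operatorname{tr}(\Gamma_i\bar H)\ge c$ for some $c=c(\kappa,\gamma)>0$. Because $\sum_i\Gamma_i\preceq I$, there are at most $\kappa/c$ successes.

If $e(S^{-1})>\gamma$, then $e(\Sigma_i)>\gamma$ for all $i\le N$. The probability of this event is thus at most $\mathbb P(\operatorname{Bin}(N,p)\le\kappa/c)$. By Chernoff's bound, this is at most $\exp(-\ell)$ for a suitable $C$. ∎

**Theorem 13.** Suppose only that Assumption 1 holds, and let $\ell:=\log(3J/\beta)$. There is a method that finds an $\varepsilon$-minimizer with probability at least $1-\beta$. It uses $O_\kappa(J\sqrt{n\ell})$ gradients and subproblems (3), and $O_\kappa(J\ell)$ Hessians and function values.

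*Proof.* For $\Delta=\Delta_k$ and a fixed $r=O_\kappa(\sqrt{n\ell})$ chosen below, we maintain
$$F(x)-F^*\le\Delta,\qquad\|x-x^*\|_P\le r,\qquad\mathbb E\,D(x+P^{-1/2}z,x)\le\Delta.\tag{12}$$
By Lemma 1,
$$\mathbb ED(x^0+\rho_0z/\sqrt n,x^0)\le\Delta_0\,\mathbb E\max\{1,\|z\|/\sqrt n\}^\kappa\le C_0\Delta_0,$$
where $C_0\ge1$ depends only on $\kappa$. By convexity, (12) holds initially with $P=C_0^2n\rho_0^{-2}I$, provided that $r^2\ge C_0^2n$.

*Updating the point.* Assume (12), and put $\theta=16\kappa^2\Delta$. For $\|h\|_P=1$ and $\xi\sim N(0,1)$, Jensen's inequality gives $\mathbb ED(x+\xi h,x)\le\Delta$. Since $\mathbb P(\xi\ge1)>\frac17$, we get $D(x+h,x)\le7\Delta\le\theta$. By Lemma 5(b), the matrix $144\kappa^4P$ is admissible at $(x,\theta)$.

Apply Lemma 8 with this matrix and the radius $12\kappa^2r$. After $O_\kappa(r)$ subproblems, we obtain $x^+\in\Omega(x,\theta)$ with $F(x^+)-F^*\le\Delta/2$ and $\|x^+-x^*\|_P\le3r$.

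*Updating the metric.* Convexity and Lemma 1 give $D(x^++h,x)\le2^\kappa(\theta+D(x+h,x))$. By Lemma 2(c),
$$D(x^++h,x^+)\le4\kappa^22^\kappa\big(\theta+D(x+h,x)\big).$$
Set $C_1:=4\kappa^22^\kappa(16\kappa^2+1)$. Then
$$g(z):=\frac{D(x^++P^{-1/2}z,x^+)}{C_1\Delta}$$
satisfies the hypotheses of Lemma 12. Apply that lemma with $\gamma=6^{-\kappa}/(2C_1)$, and set $P^+:=\frac1{36}P^{1/2}SP^{1/2}$.

With probability at least $1-\exp(-\ell)$, the expectation in (12) for $(x^+,P^+)$ is at most $6^\kappa\gamma C_1\Delta=\Delta/2$. Furthermore, $g(P^{1/2}(x^*-x^+))\le1\le b$ by Lemma 8. Lemma 2(a) therefore gives
$$\|x^+-x^*\|^2_{P^+}\le\tfrac1{36}\big(9r^2+9\kappa^3bwNn\big)\le r^2$$
for $r^2:=n\max\{C_0^2,\kappa^3bwN\}$. Thus (12) holds with $\Delta/2$. A union bound over the $J$ iterations finishes the proof. ∎

## 5 Lower Complexity Bounds

In this section, $\varphi=0$ and $x^0=0$. A *second-order method* receives $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ at adaptively chosen points $x$, and then outputs a point. Its choices may be arbitrary measurable functions of the previous answers and, if it is randomized, of a random seed.

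We first show that the randomness in Algorithm 2 cannot be removed.

**Theorem 14.** Let $n\ge4$. For every deterministic second-order method with at most $\lfloor n/2\rfloor-2$ queries, there is a convex quartic on which its output has error at least $\frac34$. This quartic satisfies Assumption 1 with $\kappa=64$, $\rho_0=n^{3/2}$ and $\Delta_0=n^7$.

*Proof.* Let $T:=\lfloor n/2\rfloor$. For orthonormal $v_1,\dots,v_T$ and $v_{T+1}:=0$, put $\delta_i(x):=(v_i-v_{i+1})^\top x$ and
$$f(x):=\sum_{i=1}^T\tfrac14\delta_i(x)^4-v_1^\top x=\sum_{i=1}^T\big(\tfrac14\delta_i(x)^4-\delta_i(x)\big).$$
The minimum $-3T/4$ is attained at $\sum_i(T+1-i)v_i$. This and Lemma 3(a) give the stated parameters.

We may assume that exactly $T-2$ queries $x_1,\dots,x_{T-2}$ are made, and we denote the output by $x_{T-1}$. Fix $v_1$. After seeing $x_s$, choose a unit vector $v_{s+1}$ orthogonal to $x_1,\dots,x_s$ and $v_1,\dots,v_s$. This is possible because $2s<n$.

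Then $\delta_i(x_s)=0$ for all $i>s$, so the answer at $x_s$ depends only on vectors that are already fixed. In particular, $\delta_T(x_{T-1})=0$, and hence $f(x_{T-1})\ge-3(T-1)/4$. ∎

On the same class, Algorithm 2 reaches error $\frac12$ with probability $0.99$ after $O(\sqrt n\log^3n)$ queries.

For randomized methods, we hide the chain behind a random polynomial. Let $\operatorname{Sym}^d$ be the Euclidean space of symmetric tensors of order $d$ on $\mathbb R^n$. The next estimate limits what a few Hessians can reveal about an unknown direction.

**Lemma 15.** Let $U\subseteq\operatorname{Sym}^d$ be spanned by the symmetrizations of $x_s^{\otimes(d-2)}\otimes B$, where $s=1,\dots,T$ and $B$ ranges over the symmetric matrices. Let $\Pi$ be the orthogonal projection onto a subspace of $U$. If $w\sim N(0,cI/n)$ with $c\le2$, then
$$\mathbb E\|\Pi w^{\otimes d}\|^2\le d^2T^2n^3(2d/n)^d.$$

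*Proof.* Diagonalizing the matrices $B$ shows that every $A\in U$ is a sum of at most $\varrho:=d^2Tn$ simple tensors.

Let $\operatorname{tr}_jA$ denote the contraction of $j$ pairs of indices. View $A$ as a matrix whose row index consists of one index from each pair. This matrix has rank at most $\varrho$, so $A=\sum_le_l\otimes A_l$ with at most $\varrho$ orthonormal tensors $e_l$. Each summand contributes a tensor of norm at most $\|A_l\|$ to $\operatorname{tr}_jA$. Hence $\|\operatorname{tr}_jA\|^2\le\varrho\|A\|^2$.

By Wick's formula, $\mathbb E\langle A,w^{\otimes d}\rangle^2$ equals $(c/n)^d$ times a sum of $(2d-1)!!\le d^d$ terms of the form $\|\operatorname{tr}_jA\|^2$. It is therefore at most $\varrho(2d/n)^d\|A\|^2$. Now sum over an orthonormal basis of the range of $\Pi$, which has at most $Tn^2$ elements. ∎

**Theorem 16.** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, let $d$ be even with $10\le d\le n^{1/6}$, and set
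$$T:=\Big\lfloor\big(n^{1-8/d}/(32d)\big)^{1/3}\Big\rfloor.$$
For every randomized second-order method with $t\le T/2$ queries, there is a convex polynomial of degree $d$ on which its output has error at least $1$ with probability at least $0.9$. This polynomial satisfies Assumption 1 with $\kappa=4d^2$, $\rho_0=\sqrt n$ and $\Delta_0=n^{2d}$.

*Proof.* Note that $T\le n^{1/3}$, and that $T\to\infty$ as $n\to\infty$, uniformly in $d$.

*The instance.* Let $v_1,\dots,v_T\sim N(0,I/n)$ be independent, and put $v_{T+1}:=0$ and $w_i:=v_i-v_{i+1}$. Let $W$ be an independent standard Gaussian element of $\operatorname{Sym}^d$. With $\gamma:=n^3(2d/n)^{d/2}$ and $\eta:=dn\gamma$, define
$$f(x):=\langle\mathcal T,x^{\otimes d}\rangle+2\eta\|x\|^d-v_1^\top x,\qquad\mathcal T:=\frac1d\sum_{i=1}^Tw_i^{\otimes d}+\gamma W.$$
Call the instance *regular* if $W$ has norm at most $n$ as a multilinear form, and the Gram matrix of the $v_i$ is within $\frac34$ of $I$ in spectral norm.

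A $\frac1{2d}$-net of the unit sphere shows that the expected norm of $W$ is at most $2\sqrt{2nd\log(6d)}$. The expected squared Frobenius distance of the Gram matrix from $I$ is $T(T+1)/n$. Hence the instance is regular with probability $1-o(1)$.

For a regular instance, the Hessian of $\gamma\langle W,x^{\otimes d}\rangle$ has norm at most $\eta d\|x\|^{d-2}$. The function $2\eta\|x\|^d+\gamma\langle W,x^{\otimes d}\rangle$ is therefore convex, and it lies between $\eta\|x\|^d$ and $3\eta\|x\|^d$. Thus $f$ is convex. Since $\|v_1\|\le2$ and $\|w_i\|\le2$, we have $f>0$ outside the ball of radius $\sqrt n$. On this ball, $f\ge-2\sqrt n$ and
$$D(\cdot,0)\le T(2\sqrt n)^d+3\eta n^{d/2}\le n^{2d}.$$
This verifies Assumption 1.

There is a point of norm at most $2T^{3/2}$ at which $w_i^\top x=1$ for all $i$. By the choice of $T$,
$$F^*\le-(1-1/d)T+3\eta(2T^{3/2})^d\le-0.9T+3d\,2^{-d}\le-0.9T+1.$$
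On the other hand, $v_1=\sum_{i\le t+1}w_i+v_{t+2}$. Every $x$ with
$$v_{t+2}^\top x\le2\|x\|/\sqrt n\tag{13}$$
therefore satisfies
$$f(x)\ge-(t+1)-2\|x\|/\sqrt n+\eta\|x\|^d\ge-t-3,$$
where we used $\eta n^{d/2}\ge2$. Such a point has error at least $0.4T-4\ge1$. It remains to show that the output satisfies (13) with probability at least $0.97-o(1)$.

*The information available to the method.* Reveal $v_1$ in advance. On irregular instances, let the method continue arbitrarily within its budget. Let $U_s$ be the space from Lemma 15 for the first $s$ queries, with $U_0:=\{0\}$, and let $\Pi_s$ project onto $U_s\cap U_{s-1}^\perp$.

The Hessian of $\langle\mathcal T,x^{\otimes d}\rangle$ at the $s$-th query is determined by the projection of $\mathcal T$ onto $U_s$. By Euler's identity, so are its gradient and value. The method can thus be simulated from the observations $Y_s:=\Pi_s\mathcal T$.

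The projections $\Pi_s$ are mutually orthogonal, and each is determined by the past. Conditionally on the $v_i$, the seed and the past, $Y_s$ is therefore Gaussian with mean $\frac1d\Pi_s\sum_{i\le T}w_i^{\otimes d}$ and covariance $\gamma^2\Pi_s$.

Consider an auxiliary experiment in which this mean is replaced by $\frac1d\Pi_s\sum_{i\le s}w_i^{\otimes d}$. By induction, $\Pi_s$ is then independent of $v_{s+1},\dots,v_T$, and the output is independent of $v_{t+2}$. In this experiment, (13) holds with probability at least $0.97$.

We compare the joint laws of the $v_i$, the seed and the observations in the two experiments. By the chain rule and Lemma 15, the relative entropy of the auxiliary law with respect to the true law is
$$\frac1{2\gamma^2d^2}\sum_{s=1}^t\mathbb E_{\rm aux}\Big\|\Pi_s\sum_{i>s}w_i^{\otimes d}\Big\|^2\le\frac{T^5n^3(2d/n)^d}{\gamma^2}\le\frac1n.$$
By Pinsker's inequality, (13) has probability at least $0.97-o(1)$ in the true experiment. Averaging over the regular instances yields one with the asserted property. ∎

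For fixed $d$, the lower bound has order $n^{1/3-8/(3d)}$. For $d=2\lceil\log n\rceil$, it is $\Omega((n/\log n)^{1/3})$, while Corollary 10 gives $\sqrt n\,(\log n)^{O(1)}$ queries on the same class.

## 6 Final Remarks

For convex composite problems, a lower second-order model suffices for a global linear rate whose cost per digit is sublinear in the dimension. The smoothness that would otherwise have to be assumed is obtained in a metric learned from random Hessians, and Theorem 14 shows that the randomness is necessary.

The optimal exponent of $n$ remains open; our results place it between $1/3$ and $1/2$. We have not optimized the power of $\kappa$ or the numerical constants, and we make no claim about practical performance. Unlike the convergence theory in [21], the analysis uses the convexity of $f$ throughout.
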